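# Boosting Weak Critics from Outcomes Alone: The Effective Horizon of Committee Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Can critics that barely beat chance, and that repeat their mistakes on every call, guide a weak proposer through a long reasoning task? Suppose the proposer correctly extends each valid partial solution with probability at least $\alpha$, and an exact verifier checks complete solutions. Suppose also that $N$ critics satisfy the classical weak-learning condition: on every distribution over partial solutions, including those that already contain an error, some critic has accuracy $1/2+\gamma$. No intermediate step is ever labeled. We prove that the optimal worst-case number of calls at depth $L$ is

$$\widetilde\Theta(L)\cdot\alpha^{-\Theta(\min\{L,H\})},\qquad H=\frac{\ln N}{\mathrm{KL}(\frac12+\gamma\,\|\,\frac12-\gamma)},$$

provided $\alpha\le1/2$, $\gamma\le1/10$, and $N$ exceeds a fixed polynomial in $1/\gamma$ and $\ln(1/\alpha)$. For fixed $\gamma$, the constant in the exponent tends to one as $\alpha\to0$ and $N\to\infty$ with $\ln\ln(1/\alpha)=o(\ln N)$. Weak critics thus reduce the horizon that must be searched from $L$ to $H$. Tasks that jointly satisfy the assumptions pay the exponential factor only once. The method tolerates shared blind spots when invalid proposals that fall in them are rarer than $\alpha$ by a constant factor. Finally, for constant $\alpha\le 1/2$, constant $\gamma$ and $N=L^{\Theta(1)}$, these critics give polynomial cost. Pairwise comparators with the same edge, and critics whose edge ends at the first error, need $L^{\Theta(\log L)}$ calls.

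## 1 Introduction

Boosting asks very little of its components. Each weak rule may be wrong on almost half of the inputs, and the errors of different rules may be related in any way. It is enough that every reweighting of the data leaves some rule with an edge [2, 3]. Labeled examples then determine how to combine the rules.

Sunkaraneni, Beneventano, Neumarker, Poggio and Galanti [1] propose to understand agentic reasoning systems as boosting. In their protocol a proposer samples moves, critics and comparators select among them, and the selected moves compose into a solution. Their guarantee requires an edge on every individual bad move, with independent errors across repeated calls. They identify errors shared among verifiers as a remaining robustness question. Such errors occur in practice, and majority voting over language-model judges can reinforce them [11].

We ask whether reasoning can be boosted under the classical assumption, where the edge holds only on average. By the minimax theorem, some weighted vote of the critics is then a correct process verifier [4]. The difficulty is to find that vote without labels. An unguided rollout may succeed with probability $\alpha^L$, so polynomially many rollouts may all fail. A failed rollout also does not reveal which step was wrong.

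Our protocol learns from dead ends. Suppose the current vote accepts a state and rejects everything proposed from it. Then either the state is invalid, or about an $\alpha$ fraction of the rejected proposals are valid. We can therefore guess a correctly labeled counterexample with probability $\Omega(\alpha)$, however long the task is. Multiplicative weights needs only $O(\log N/\gamma^2)$ counterexamples, so we can afford to guess all of them. A matching lower bound shows that this much guessing is necessary.

**Running example.** Consider a repository repair that takes many edits and is checked by a test suite at the end. A collection of reviewer prompts inspects each partial patch. One prompt notices interface changes, another notices missing cases, and many are misleading. Asking a reviewer again returns the same verdict. If the weighted reviewers approve a partial patch and dislike every continuation, they have made an error close to that patch. If they can only compare two patches, they always name a winner, and the error may stay hidden until the tests fail.

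**Contributions.** All results assume per-step proposal coverage and an exact terminal verifier.

(i) **Boosting without step labels.** Critics that satisfy the weak-learning condition, including after errors, can be boosted at a cost nearly linear in $L$. The overhead is paid once across tasks that jointly satisfy the condition (Theorem 1).

(ii) **The effective horizon.** For sufficiently large portfolios, the optimal cost is exponential in $\min\{L,H\}$. We determine the leading constant in the limit of small coverage and large portfolios (Theorem 2).

(iii) **Deployment without the verifier.** On i.i.d. tasks that jointly satisfy the assumptions and have no terminal blind spots, outcome feedback trains a reliable committee that needs no verifier at test time (Corollary 2).

(iv) **Shared blind spots.** The upper bounds tolerate invalid proposals that fool all critics, at any per-step rate $(1-\varepsilon)\alpha$. At rates above $\alpha$, the worst-case cost is exponential in $L$ (Proposition 1).

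(v) **Critics and comparators are not interchangeable.** With constant coverage and edge and a portfolio of polynomial size, comparators and first-error critics have quasi-polynomial worst-case cost (Theorem 3).

## 2 Related Work

**Boosting and reasoning.** We use the separation of coverage from identifiability introduced in [1]. If the random seeds of its critic are viewed as a portfolio, that paper assumes that a known vote, the uniform one, separates good moves from bad ones. The closest learning result is due to Balcan et al. [6]. They amplify a weak generator with an online-learned verifier, using an expert who identifies the first faulty step. Boosting also appears in curricula for reasoning [21] and in reinforcement learning under a distribution-mismatch bound [20]. Here the vote is unknown, there is no expert, and successful rollouts may be exponentially rare.

**Imperfect verifiers.** Rohatgi et al. [7] use backtracking to control the errors of a given approximate value function. Weaver [8] and FUSE [9] combine verifiers of complete answers using methods built on conditional independence. Han [10] analyzes blind-spot ceilings for correlated verifier cascades. We assume no independence among critics, and most of them may be adversarial.

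**Learning with missing feedback.** Guessing the information that a mistake-bounded learner lacks is an established technique. It is used for the positions of mistakes in [12] and for the labels of counterexamples in [13, 14]. Limited discrepancy search [17] similarly enumerates the places where a heuristic fails. Soleymani and Farina [15] adapt boosting to unavailable labels in a fixed-point problem. Our learner is a Winnow-type algorithm [5] that trades one kind of mistake for the other, as in [6, 16]. Guessing positions costs a factor $L$ per mistake. Our contribution is to remove that factor, to show where it cannot be removed, and to find the optimal remaining exponent.

**Planning and lower bounds.** Local inconsistency is used to eliminate value functions under low Bellman rank [18] and under linear realizability [19]. Our critics determine only which side of a threshold a state lies on. Our lower bounds combine hidden-path trees, as in [23], with a random-matrix argument of the kind used for multiplicative weights [24]. We borrow the term *effective horizon* from [22], where it denotes a different quantity.

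## 3 Committee Search with Weak Critics

A state records the whole reasoning history, so the states of a task form a tree.

**Definition 1 (Task).** A task of depth $L$ is a countable rooted tree in which every branch ends at a *terminal* state of depth between $1$ and $L$. It has a proposer distribution $\pi(\cdot\mid s)$ on the children of each nonterminal state, and a verifier $R$ that accepts or rejects each terminal state. It also has two hidden sets of states, $\mathrm{Valid}$ and $\mathrm{Blind}$. The root is valid, and $R$ accepts every valid terminal state. States outside $\mathrm{Blind}$ are *clear*.

The systems of [1] fit this definition. Truncate at the rank bound, and call a history valid when all its actions were progressing-sound.

A *critic* is a fixed function from states to $\{0,1\}$. A protocol knows the numerical parameters and can recognize terminal states. It may call the proposer, a critic or the verifier on the root or on any state already proposed. It solves the task by outputting a proposed terminal state that $R$ accepts.

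**Definition 2 (Weak portfolio).** Let $0<q<p\le1$, and let $Y^+,Y^-$ be disjoint sets. Binary functions $h_1,\dots,h_N$ are *$(p,q)$-weak for $(Y^+,Y^-)$* if, for every finitely supported distribution $\mu$ on $Y^+\cup Y^-$, some $j$ satisfies

$$\sum_{y\in Y^+}\mu(y)\,(h_j(y)-p)+\sum_{y\in Y^-}\mu(y)\,(q-h_j(y))\ge0 .$$

When $(p,q)=(\frac12+\gamma,\frac12-\gamma)$, we say that the portfolio has *edge $\gamma$*. The condition then says exactly that some $h_j$ has accuracy at least $\frac12+\gamma$ under $\mu$. The case $p=1$ describes one-sided critics.

**Assumption 1 (Coverage).** At every valid nonterminal state $s$, we have $\pi(\mathrm{Valid}\setminus\mathrm{Blind}\mid s)\ge\alpha>0$.

**Assumption 2 (Weak critics).** The critics $h_1,\dots,h_N$ are $(p,q)$-weak for $(Y^+,Y^-)$, where $Y^+$ is the set of clear valid states and $Y^-$ is the set of clear invalid states.

**Assumption 3 (Bounded blind spots).** For some $\varepsilon\in(0,1]$, every nonterminal state $s$ satisfies $\pi(\mathrm{Blind}\setminus\mathrm{Valid}\mid s)\le(1-\varepsilon)\alpha$.

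The critics are unconstrained on blind states. The setting without blind spots is $\mathrm{Blind}=\emptyset$ and $\varepsilon=1$. A family of tasks satisfies the assumptions *jointly* if each task satisfies Assumptions 1 and 3, and Assumption 2 holds on the disjoint union of their states.

Assumption 2 is stronger than the assumption in [1] in one respect: it also covers states reached after an error. Theorem 3 shows that this requirement cannot be dropped.

**Committee round.** A *gate* is a rule that accepts or rejects each state. Fix a gate and integers $n\le k$. To *expand* a state, draw $k$ fresh proposals from it and apply the gate to each, counting repetitions separately. The state *passes* if at least $n$ proposals are accepted. The first $n$ accepted proposals are then its *candidates*. A round either succeeds or fails, and on failure it returns a signed state as a guess:

1. Expand the root. If it does not pass, return $(y,+)$ for a uniformly chosen proposal $y$. Otherwise make the root the current state.
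2. Examine the candidates of the current state in order. Send a terminal candidate to the verifier, and succeed if it is accepted. Expand a nonterminal candidate. If it passes, make it the current state and begin step 2 again.
3. If the candidates run out, choose one of them, $c$, uniformly. If $c$ is terminal, return $(c,-)$. Otherwise toss a fair coin, and return either $(c,-)$ or $(y,+)$, where $y$ is uniform among the $k$ proposals drawn from $c$.

## 4 From Dead Ends to Counterexamples

A guess is a *counterexample* if it is $(y,+)$ with $y\in Y^+$ rejected by the gate, or $(y,-)$ with $y\in Y^-$ accepted by the gate. Let $P_{\rm succ}$ be the probability that a round succeeds. Let $P_+$ and $P_-$ be the probabilities that it returns a counterexample of each sign.

**Lemma 1 (Dead ends localize errors).** *Let $T\ge1$, and for a sufficiently large absolute constant $C_0$ set*

$$k=\left\lceil \frac{C_0\ln(2LT/\varepsilon)}{\varepsilon^2\alpha}\right\rceil,\qquad n=\lceil(1-\varepsilon/2)\alpha k\rceil,\qquad A=\frac{64}{\varepsilon^2\alpha},\qquad B=\frac{16}{\varepsilon}.$$

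*A round uses at most $W=O\big(L\alpha^{-1}\varepsilon^{-4}\ln^2(2LT/\varepsilon)\big)$ proposer calls, gate evaluations and verifier calls. Under Assumptions 1 and 3, every gate satisfies*

$$P_{\rm succ}+\frac A2P_++\frac B2P_-\ \ge\ 1-\frac1{2T}. \tag{1}$$

The numbers $A$ and $B$ act as the prices of a positive and a negative label. Neither depends on $L$. We next bound how many labels are needed.

**Definition 3 (Budget).** A *learner* maintains a gate and updates it after each guess. It has *budget $(a,b,\Phi)$*, with $a,b>0$, if $aM_++bM_-\le\Phi$ whenever it has received only counterexamples to its successive gates, $M_+$ of them positive and $M_-$ negative.

The *weighted-vote learner* has a threshold $\theta\in(q,p)$ and a probability vector $w$ on the critics, initially uniform. Its gate accepts $y$ when $\sum_jw_jh_j(y)>\theta$. Given a guess $(y,\pm)$, it takes $u=p$ for the sign $+$ and $u=q$ for the sign $-$, and updates

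$$w_j\ \propto\ w_j\cdot\begin{cases}u/\theta,&h_j(y)=1,\\ (1-u)/(1-\theta),&h_j(y)=0.\end{cases}$$

If all weights would vanish, it leaves $w$ unchanged. Write $D(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$, with $0\ln0=0$.

**Lemma 2 (Budget of the weighted vote).** *For any $(p,q)$-weak portfolio, the weighted-vote learner has budget $\big(D(p\|\theta),\,D(q\|\theta),\,\ln N\big)$.*

The two lemmas explain the exponent. When $\alpha$ is small, only positive labels are expensive. Placing $\theta$ near $q$ reduces their number to about $\ln N/D(p\|q)$. Proofs are in Appendix A.

## 5 Amplification Without Step Labels

An *attempt* starts a fresh learner and runs rounds with its current gate. After each failed round, the learner receives the guess. The attempt is abandoned after $M=\lfloor\Phi/\min\{a,b\}\rfloor+1$ failures. The protocol never checks whether a guess was correct.

**Lemma 3 (Local-to-global bound).** *Suppose the learner has budget $(a,b,\Phi)$. Suppose every round satisfies (1), conditionally on the past, for some $A,B\ge1$. Put $\kappa=\max\{(\ln A)/a,(\ln B)/b\}$. For every $t\le T$, an attempt reaches $t$ successful rounds with probability at least $\frac12e^{-\kappa\Phi}$.*

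Repeating attempts gives the boosting theorem.

**Theorem 1 (Boosting from outcomes).** *Let $T$ tasks of depth $L$ jointly satisfy Assumptions 1–3. Fix $\delta\in(0,1/2]$ and $\theta\in(q,p)$, and put*

$$\kappa=\max\left\{\frac{\ln(64/(\varepsilon^2\alpha))}{D(p\|\theta)},\ \frac{\ln(16/\varepsilon)}{D(q\|\theta)}\right\}. \tag{2}$$

*With probability at least $1-\delta$, repeated attempts of the weighted-vote learner solve all the tasks within*

$$T+O\big((1+\kappa\ln N)\,N^{\kappa}\ln(1/\delta)\big)$$

*rounds. Each round uses at most $W$ proposer and verifier calls and at most $NW$ critic calls.*

The number of rounds does not depend on $L$. For fixed $\alpha,\varepsilon,p,q$, the cost is nearly linear in $L$ and polynomial in $N$. For fixed $\varepsilon$ and large $T$, each task takes $\widetilde O(L/\alpha)$ proposals on average. Up to logarithms, this is the cost of stepwise rejection sampling with a perfect process verifier.

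The same reduction applies to other mistake-bounded learners.

**Corollary 1 (General verifier classes).** *In Theorem 1, replace Assumption 2 by the following: a known class of gates has Littlestone dimension $\ell$ and contains a gate that is correct on all clear states of all the tasks. Then $T+O\big((\ell+1)(64/(\varepsilon^2\alpha))^{\ell}\ln(1/\delta)\big)$ rounds suffice.*

In the deployed system of [1], the verifier is hidden. To cover that case, define the *verifier-free round* to stop at the first terminal candidate it examines and output it.

**Corollary 2 (Deployment without the verifier).** *Let $\mathcal D$ be a distribution over tasks that jointly satisfy Assumptions 1–3 and have no blind terminal states. For $\zeta,\delta\in(0,1/2]$ and $\kappa$ as in (2), put $F=(1+\kappa\ln N)\lceil2N^\kappa\ln(2/\delta)\rceil$. There is a training procedure that uses $O(F\zeta^{-1}\ln(F/\delta))$ independent tasks, with one round and at most one verifier call per task. With probability at least $1-\delta$, it outputs a weighted vote whose verifier-free round solves a fresh task from $\mathcal D$ with probability at least $1-\zeta$.*

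Proofs are in Appendix B.

## 6 The Effective Horizon and the Limits of Boosting

Let $Q^*$ be the least $Q$ such that some protocol, making at most $Q$ calls in total, solves every single task satisfying Assumptions 1–3 with probability at least $2/3$. Define the *effective horizon*

$$H=\frac{\ln N}{D(p\|q)}.$$

**Theorem 2 (Optimal cost of boosting).**

*(i) There are absolute constants $c,C>0$ with the following property. Suppose the edge is $\gamma\le1/10$, and that $\alpha\le1/2$, $\varepsilon\ge1/2$ and $N\ge C(\gamma^{-6}\ln(1/\alpha))^3$. Then for every $L$,*

$$c\,L\,\alpha^{-c\min\{L,H\}}\ \le\ Q^*\ \le\ C\,L\ln^2(2L)\,\alpha^{-C\min\{L,H\}}.$$

*(ii) Fix $0<q<p\le1$ and $\varepsilon\in(0,1]$. Let $\alpha\to0$ and $N\to\infty$ with $\ln\ln(1/\alpha)=o(\ln N)$. Then, uniformly in $L$,*

$$L\,\alpha^{-(1-o(1))\min\{L,H\}}\ \le\ Q^*\ \le\ L\ln^2(2L)\,\alpha^{-(1+o(1))\min\{L,H\}}.$$

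*Both lower bounds hold on tasks without blind states.*

Repeated sampling needs about $\alpha^{-L}$ rollouts in the worst case. The theorem says that weak critics replace this exponent by $\min\{L,H\}$, and that no protocol does better.

The lower bound uses critics that are pure noise. Among $N$ random critics, enough happen to favor any given path of length slightly below $H$ that the portfolio satisfies the weak-learning condition. Yet the critics carry no information about that path. In particular, an inverse-polynomial edge, which suffices for supervised boosting, can leave the cost exponential in $L$.

The bound on blind spots is also necessary, apart from the boundary case.

**Proposition 1 (Blind-spot limit).** *Let $0<\alpha<\rho\le1$ be rational, and replace the bound $(1-\varepsilon)\alpha$ in Assumption 3 by $\rho$. Then $Q^*\ge\frac23(\rho/\alpha)^L$, even with a single critic that is correct on every clear state.*

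Finally, consider two other kinds of judge, on tasks without blind states.

- *First-error critics* satisfy Assumption 2 only on children of valid states. This is the scope of the critic in [1] and of the verifiers in [6].
- *Comparators* are binary functions on ordered pairs of distinct states, with $h_j(s,s')+h_j(s',s)=1$. They have edge $\gamma$ if Definition 2 holds with $Y^+$ the set of all (valid, invalid) pairs and $Y^-=\emptyset$. The two states need not be siblings.

**Theorem 3 (Comparators and first-error critics).** *Fix $\gamma\in(0,1/2)$, $\alpha\in(0,1/2]$ and $c>0$. Let $N=\lceil L^c\rceil$ and $L\to\infty$, so that $H=\Theta(\ln L)$. Consider tasks that satisfy Assumption 1 and have no blind states, and require success probability $2/3$.*

*(i) Every protocol needs $L^{(1-o(1))H}$ calls in the worst case, even when given both $N$ first-error critics and $N$ comparators, each portfolio having edge $\gamma$.*

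*(ii) With the first-error critics alone, $L^{(1+o(1))H}$ calls suffice. With the comparators alone, $L^{O(H)}$ calls suffice.*

For the same parameters, Theorem 1 gives polynomial cost. When errors are independent, as in [1], either critics or comparators suffice for polynomial amplification. When errors persist, the two differ by a superpolynomial factor. Proofs are in Appendix C.

## 7 Discussion and Limitations

The boosting analogy of [1] extends to persistent, correlated errors and an edge that holds only on average. The price of having no step labels is a search over about $H$ steps, and tasks that jointly satisfy the assumptions share this price. The results also give a reason to train critics on states that follow an error. A critic that remains informative there turns a failure into evidence about a specific step.

These are worst-case results in a black-box model, and we have not tested the protocol on language models. The factor $N^\kappa$ is large when the edge is small. Theorem 2 shows that avoiding it requires more supervision or more structure. The weak-learning condition may be hard to check for a real portfolio. For the proposer portfolios of [1], $\alpha$ is the coverage of the mixture, which can be as small as the per-state coverage divided by the portfolio size.

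We leave open the leading constant in the exponent at fixed $\alpha$, the corresponding constant for comparators, and the boundary case $\rho=\alpha$.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Put $x=\alpha k$. Each new current state is one level deeper than the last. A round therefore has at most $L$ current states, $1+Ln$ expansions and $Ln$ verifier calls. It draws at most $(1+Ln)k=O(Lx^2/\alpha)$ proposals, which gives the bound on $W$.

Call an expansion of $s$ *typical* if both of the following hold:

- at most $(1-3\varepsilon/4)x$ proposals are blind and invalid;
- if $s$ is valid, at least $(1-\varepsilon/4)x$ proposals are clear and valid.

Conditionally on the past, the first count is binomial with mean at most $(1-\varepsilon)x$. When $s$ is valid, the second is binomial with mean at least $x$. By the Bernstein and Chernoff inequalities, each requirement fails with probability at most $e^{-\varepsilon^2x/32}$. For large $C_0$, the probability that some expansion is atypical is at most

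$$2(1+Ln)\,e^{-\varepsilon^2x/32}\le\frac1{2T}.$$

Condition on all proposals drawn in the round, and suppose that every expansion is typical. Only the choice of guess remains random. We show that the conditional version of the left side of (1) is at least $1$. Taking expectations then proves the lemma.

First consider any valid state that was expanded and did not pass. At most $n-1<(1-\varepsilon/2)x$ of its proposals were accepted, while at least $(1-\varepsilon/4)x$ were clear and valid. A uniformly chosen proposal from this state is therefore a positive counterexample with probability at least $\varepsilon\alpha/4$.

If the round succeeds, the claim is immediate. If the root does not pass, then $P_+\ge\varepsilon\alpha/4\ge2/A$.

Otherwise the round ends at step 3. Let $f_+$ be the fraction of the current state's candidates that are valid, and $f_-$ the fraction that are clear and invalid. All other candidates are blind and invalid, so

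$$f_++f_-\ \ge\ 1-\frac{1-3\varepsilon/4}{1-\varepsilon/2}\ \ge\ \frac\varepsilon4.$$

Every candidate was accepted by the gate, so $P_-\ge f_-/2$. A valid candidate cannot be terminal, since the round would then have succeeded. It was therefore expanded and did not pass, which gives $P_+\ge f_+\varepsilon\alpha/8$. Hence

$$\frac A2P_++\frac B2P_-\ \ge\ \frac4\varepsilon(f_++f_-)\ \ge\ 1.\qquad\square$$

### A.2 Proof of Lemma 2

We use the standard minimax form of weak learning [4]. A portfolio is $(p,q)$-weak if and only if some probability vector $w^*$ satisfies

$$\sum_jw^*_jh_j(y)\ge p\ \text{ on }Y^+,\qquad \sum_jw^*_jh_j(y)\le q\ \text{ on }Y^-. \tag{3}$$

Given $w^*$, averaging over $j\sim w^*$ verifies Definition 2. Conversely, von Neumann's minimax theorem gives a vector satisfying (3) on each finite subset of $Y^+\cup Y^-$. The constraints are closed and the simplex is compact, so one vector satisfies them all.

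Let $\Psi(w)=\sum_jw_j^*\ln(w_j^*/w_j)$. This potential is nonnegative and is initially at most $\ln N$. Consider an update on a counterexample $y$, and write $v=\sum_jw_jh_j(y)$ and $v^*=\sum_jw^*_jh_j(y)$. The normalizing constant is

$$Z=v\,\frac u\theta+(1-v)\frac{1-u}{1-\theta}=1+\frac{(v-\theta)(u-\theta)}{\theta(1-\theta)}.$$

A positive counterexample has $v\le\theta<u$, and a negative one has $u<\theta<v$. In both cases $Z\le1$, so $\Psi$ decreases by at least

$$v^*\ln\frac u\theta+(1-v^*)\ln\frac{1-u}{1-\theta}.$$

This expression equals $D(u\|\theta)$ at $v^*=u$. It is increasing in $v^*$ when $u>\theta$ and decreasing when $u<\theta$. By (3), it is at least $D(u\|\theta)$ in both cases.

When $u=p=1$, we have $v^*=1$ and the second term is absent. Every critic in the support of $w^*$ then keeps positive weight, so the calculation remains valid.

Summing over updates gives $D(p\|\theta)M_++D(q\|\theta)M_-\le\ln N$. $\square$

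## B Proofs for Section 5

### B.1 Proof of Lemma 3

Let $\xi=1/(2T)$. Call the history of an attempt *honest* if every guess so far was a counterexample. An honest history has remaining budget $\phi=\Phi-aM_+-bM_-\ge0$. It has fewer than $M$ failures, so the attempt has not been abandoned.

We claim that, from any honest history, the probability of $t$ further successes is at least $(1-\xi)^te^{-\kappa\phi}$. We use induction on $t+\lfloor\phi/\min\{a,b\}\rfloor$. The claim is immediate when $t=0$.

Let $t\ge1$. A success, a positive counterexample and a negative counterexample lead to honest histories with parameters $(t-1,\phi)$, $(t,\phi-a)$ and $(t,\phi-b)$, respectively. By Definition 3, a transition that would make the budget negative has probability zero. Each possible transition lowers the induction parameter. The desired probability is therefore at least

$$(1-\xi)^te^{-\kappa\phi}\left[\frac{P_{\rm succ}}{1-\xi}+e^{\kappa a}P_++e^{\kappa b}P_-\right].$$

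We have $e^{\kappa a}\ge A$, $e^{\kappa b}\ge B$ and $1-\xi\ge1/2$. So the bracket is at least $\big(P_{\rm succ}+\frac A2P_++\frac B2P_-\big)/(1-\xi)$, which is at least $1$ by (1). This proves the claim.

Apply the claim to the empty history, and use $(1-\xi)^t\ge1/2$ for $t\le T$. $\square$

### B.2 Proofs of Theorem 1 and Corollary 1

Run at most $I=\lceil2N^\kappa\ln(1/\delta)\rceil$ attempts. Give each round the first unsolved task, and keep solutions across attempts. By Lemmas 1–3, each attempt solves all remaining tasks with conditional probability at least $N^{-\kappa}/2$. The probability that a task remains after $I$ attempts is at most $\delta$.

There are at most $T$ successful rounds and $IM$ failed rounds. Since $\ln A,\ln B\ge1$, we have $1/\min\{a,b\}\le\kappa$, and so $M\le1+\kappa\ln N$. A gate evaluation takes $N$ critic calls, and updates reuse these verdicts. This proves Theorem 1.

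For Corollary 1, use Littlestone's standard optimal algorithm [5]. It makes at most $\ell$ mistakes on any sequence consistent with a class of Littlestone dimension $\ell$, so it has budget $(1,1,\ell)$. Its behavior after inconsistent guesses may be arbitrary. Since $A\ge B$, the same argument applies with $e^{\kappa\Phi}=A^\ell$ and $M=\ell+1$. $\square$

### B.3 Proof of Corollary 2

During training, run the verifier-free round and call the verifier on its output $c$, if there is one. If the verifier rejects $c$, return $(c,-)$. In that case $c$ is invalid, clear and accepted by the gate, so the guess is a counterexample. Every other way of failing is covered by Appendix A.1. Hence (1) still holds.

We use the stopping rule of [25]. Put

$$I=\lceil2N^\kappa\ln(2/\delta)\rceil,\qquad r=\lceil\zeta^{-1}\ln(2IM/\delta)\rceil,\qquad T=Mr.$$

Choose $k$ and $n$ for this $T$, both in training and in deployment. Run up to $I$ attempts, with a fresh task in every round. Stop when the current vote has succeeded $r$ times in a row, and output it. At most $IM\le F$ votes are tested, each on at most $r$ tasks.

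An attempt with $Mr$ successes and fewer than $M$ failures contains $r$ consecutive successes. By Lemma 3, training therefore outputs a vote with probability at least $1-\delta/2$.

A vote whose failure probability on a fresh task exceeds $\zeta$ survives its test with probability at most $e^{-\zeta r}\le\delta/(2IM)$. A union bound over the tested votes completes the proof. $\square$

## C Proofs for Section 6

### C.1 Two lemmas for the lower bounds

**Lemma 4 (Random critics can be weak).** *Let $0<\eta<q$. Let $U$ be a finite set, let $S\subseteq U$ have size $d\ge1$, and put $m=\min\{d,\lceil(p+\eta)d\rceil\}$. Suppose*

$$\nu:=\frac{N\,e^{-d\,D(m/d\,\|\,q-\eta)}}{d+1}\ \ge\ 8\eta^{-2}\ln(8|U|). \tag{4}$$

*Let $X\in\{0,1\}^{U\times[N]}$ have independent $\mathrm{Bernoulli}(q-\eta)$ entries. With probability at least $3/4$, the columns of $X$ are $(p,q)$-weak for $(S,U\setminus S)$.*

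*Proof.* Let $J$ be the set of columns with exactly $m$ ones in the rows of $S$. The method of types [26] gives

$$\mathbb P[\mathrm{Bin}(d,v)=m]\ge\frac{e^{-dD(m/d\|v)}}{d+1}.$$

Hence $|J|$ is binomial with mean at least $\nu$, and $\mathbb P[|J|<\nu/2]\le e^{-\nu/8}\le1/8$.

Condition on a set $J$ with $|J|\ge\nu/2$. Its columns remain independent. By symmetry, their entries have mean $m/d$ in the rows of $S$. In the other rows they have mean $q-\eta$. Either $m/d\ge p+\eta$, or $m=d$ and all their entries in the rows of $S$ equal $1$.

Let $w^*$ be uniform on $J$. By Hoeffding's inequality, each row violates its constraint in (3) with probability at most $e^{-2\eta^2|J|}\le e^{-\eta^2\nu}\le1/(8|U|)$. The total failure probability is at most $1/4$. $\square$

**Lemma 5 (Uninformative judges).** *Fix a tree and a proposer. Draw the verifier independently of all critics and comparators, so that each terminal state is accepted with probability at most $\beta$. A protocol that always reaches at most $Q'$ terminal states succeeds with probability at most $\beta Q'$.*

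*Proof.* Condition on the judges and on the randomness of the protocol and the proposer. Run the protocol against a verifier that always rejects. It reaches a set of at most $Q'$ terminal states, and this set does not depend on the true verifier. If the true verifier rejects all of them, the true run is identical and fails. A union bound completes the proof. $\square$

Below, a protocol with budget $Q$ is stopped after $Q$ calls, even on instances that violate the assumptions.

### C.2 Proof of Theorem 2

**The hard instance.** Put $K=\lfloor1/\alpha\rfloor\ge2$ and fix $1\le d\le L$. Take a complete $K$-ary tree of depth $d$. Below each depth-$d$ state, attach a chain that ends at depth $L$. The proposer chooses a uniform child.

Choose a terminal state uniformly at random. The verifier accepts only this state, and the valid states are this state and its ancestors. No state is blind, so Assumptions 1 and 3 hold.

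Let $U$ be the set of states at depths $1,\dots,d$, so that $|U|\le2K^d$. Draw $X$ as in Lemma 4, independently of the verifier, and set $h_j(s)=X_{sj}$ on $U$. Every critic accepts the root, and each chain state inherits the verdicts of its depth-$d$ ancestor.

Suppose (4) holds. Apply Lemma 4 with $S$ the set of valid states in $U$. Assumption 2 then holds with probability at least $3/4$. A protocol with worst-case success probability $2/3$ therefore succeeds on this random instance with probability at least $1/2$.

Reaching a terminal state takes $L-d+1$ proposer calls that serve no other terminal state. Lemma 5 with $\beta=K^{-d}$ gives

$$Q^*\ \ge\ \tfrac12(L-d+1)K^d\ \ge\ \frac{LK^d}{2d}\qquad\text{whenever (4) holds.} \tag{5}$$

The second inequality uses $(L-d+1)d-L=(d-1)(L-d)\ge0$.

**Lower bound in (i).** For $\gamma\le1/10$ we have $8\gamma^2\le D(p\|q)\le9\gamma^2$. Take $\eta=\gamma$ and

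$$d=\min\left\{L,\left\lfloor\frac{\ln N}{320\gamma^2}\right\rfloor\right\}.$$

For large $C$, we have $d\ge1$ and $d\ge\min\{L,H\}/80$. Use $D(u\|v)\le(u-v)^2/(v(1-v))$ with $v=\frac12-2\gamma$ and $0\le m/d-v\le4\gamma+1/d$. This gives

$$d\,D(m/d\,\|\,q-\eta)\ \le\ \frac{d(4\gamma+1/d)^2}{0.21}\ \le\ 160\gamma^2d+10\ \le\ \tfrac12\ln N+10.$$

Also $\ln(8|U|)\le(d+4)\ln K$. Thus (4) follows from

$$\sqrt N\ \ge\ 8e^{10}\gamma^{-2}(d+1)(d+4)\ln K.$$

The right side is $O(\gamma^{-6}\ln^2N\,\ln(1/\alpha))$, and $\ln^2N=O(N^{1/6})$. So the inequality holds when $N\ge C(\gamma^{-6}\ln(1/\alpha))^3$ with $C$ large.

Finally, $2d\le3K^{d/2}$ and $K\ge\alpha^{-1/2}$. Hence (5) gives $Q^*\ge\frac13L\alpha^{-d/4}$.

**Lower bound in (ii).** Fix $\eta\in(0,q)$ and put

$$D_\eta=D(\min\{1,p+2\eta\}\,\|\,q-\eta),\qquad d=\min\left\{L,\left\lfloor\frac{(1-\eta)\ln N}{D_\eta}\right\rfloor\right\}. \tag{6}$$

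If $d\ge1/\eta$, then $p\le m/d\le\min\{1,p+2\eta\}$, so $d\,D(m/d\|q-\eta)\le(1-\eta)\ln N$. If $d<1/\eta$, the same quantity is bounded by a constant. In both cases $\nu=\Omega(N^\eta/\ln N)$.

The right side of (4) is $O(\ln N\ln K)=N^{o(1)}$, so (4) eventually holds for all $L$. Since $2d\le2^d$, inequality (5) gives

$$Q^*\ge L(K/2)^d=L\,\alpha^{-(1-o(1))d}.$$

Now let $\eta\to0$, so that $D_\eta\to D(p\|q)$.

**Upper bounds.** Suppose first that $L\le H$. An unguided rollout stays valid with probability at least $\alpha^L$. So $\lceil2\alpha^{-L}\rceil$ rollouts suffice, at a cost of $O(L\alpha^{-L})$ calls. This meets both upper bounds.

Suppose now that $L>H$. Theorem 1 with $T=1$ and $\delta=1/3$ gives

$$Q^*=O_\varepsilon\big(L\ln^2(2L)\cdot\alpha^{-1}N(1+\kappa\ln N)\cdot N^\kappa\big).$$

For (i), take $\theta=1/2$. Both divergences in (2) are at least $2\gamma^2$, so $\kappa\ln N=O(H\ln(1/\alpha))$. Since $H\ge\ln N\ge1$, the middle factor is also $\alpha^{-O(H)}$.

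For (ii), fix $\theta\in(q,p)$. As $\alpha\to0$, we have $\kappa=(1+o(1))\ln(1/\alpha)/D(p\|\theta)$. The middle factor is $\alpha^{-o(H)}$, because $\ln N$ and $\ln(1/\alpha)$ both tend to infinity. Letting $\theta$ decrease to $q$ completes the proof. $\square$

### C.3 Proof of Proposition 1

Choose an integer $K$ such that $\alpha K$ and $\rho K$ are integers. The states are strings over $[K]$ of length at most $L$, and the proposer appends a uniform symbol.

For each $t\le L$, independently choose a uniform subset $S_t\subset[\rho K]$ of size $\alpha K$. A string is valid if, at each of its positions $t$, its symbol lies in $S_t$. The verifier accepts exactly the valid strings of length $L$.

The single critic accepts the root and every string whose last symbol lies in $[\rho K]$. Let $\mathrm{Blind}$ be the set of invalid states that it accepts. The critic is correct on all clear states, coverage is $\alpha$, and a proposal is blind with probability at most $\rho$.

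The critic does not depend on the sets $S_t$. Each terminal state is accepted with probability at most $(\alpha/\rho)^L$. Lemma 5 gives the bound. $\square$

### C.4 Proof of Theorem 3

Throughout, $p=\frac12+\gamma$ and $q=\frac12-\gamma$.

**Part (i).** The states are binary strings of length at most $L$, and the proposer appends a uniform bit. Fix $\eta\in(0,q)$ and take $d=\Theta(\ln L)$ from (6). Choose $z\in\{0,1\}^L$ uniformly among strings with exactly $d$ ones. The verifier accepts only $z$, and the valid states are its prefixes. Coverage is $1/2\ge\alpha$.

Independently of $z$, draw $X$ as in Lemma 4 with $U=[L]$. Judge $j$ recommends the bit $X_{tj}$ at step $t$, in the following sense.

- Critic $j$ accepts a string of length $t\ge1$ exactly when its last bit is $X_{tj}$. It also accepts the root.
- Comparator $j$ prefers the shorter of two strings if it is a prefix of the other. Otherwise it finds the first position $t$ where they differ, and prefers the string whose bit there is $X_{tj}$.

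As in Appendix C.2, $\nu=\Omega(N^\eta/\ln N)$, while the right side of (4) is $O(\ln L)$. Apply Lemma 4 to $S=\{t:z_t=1\}$ and use $1-q=p$. With probability at least $3/4$, some probability vector $w^*$ satisfies

$$\mathbb P_{j\sim w^*}[X_{tj}=z_t]\ \ge\ \tfrac12+\gamma\qquad\text{for every }t\le L.$$

On this event, both portfolios have edge $\gamma$. A depth-$t$ child of a valid state is valid exactly when its last bit is $z_t$, so critic $j$ classifies it correctly whenever $X_{tj}=z_t$. For the comparators, let $s$ be valid and $s'$ invalid. Then $s'$ is not a prefix of $s$. If $s$ is a prefix of $s'$, every comparator prefers $s$. Otherwise $s$ has the bit $z_t$ at the first differing position $t$, so comparator $j$ prefers $s$ whenever $X_{tj}=z_t$.

The protocol therefore succeeds on the random instance with probability at least $1/2$. All judges are independent of $z$. By Lemma 5, the number of calls is at least

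$$\frac12\binom Ld\ \ge\ \frac12(L/d)^d\ =\ L^{(1-o(1))d}.$$

Letting $\eta\to0$ proves (i).

**Part (ii).** Put $k=\lceil\alpha^{-1}\ln(2L)\rceil$. Both rounds below follow a single path from the root and draw $k$ proposals at each nonterminal state on it. Let $G$ be the event that every sample drawn at a valid state contains a valid proposal. Then $\mathbb P[G]\ge1-Le^{-\alpha k}\ge1/2$. We verify (1) with $T=1$. Whenever a prescribed guess is unavailable, the round returns an arbitrary one.

*First-error critics.* Move to the first proposal that the gate accepts. Stop when there is none, or when a terminal state is reached and checked. On failure, toss a fair coin. Return either a uniform nonroot state of the path with sign $-$, or a uniform proposal from the last sample with sign $+$.

Suppose that $G$ holds and the round fails. If the path contains an invalid state, the first such state has a valid parent and was accepted. The guess is then a negative counterexample with probability at least $1/(2L)$. Otherwise the path ends at a valid nonterminal state where a valid proposal was rejected. The guess is then a positive counterexample with probability at least $1/(2k)$. So (1) holds with $A=4k$ and $B=4L$.

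By Lemmas 2 and 3, repeated attempts solve the task with $L^{O(1)}N^\kappa$ calls. Since $k=O(\ln L)$, for fixed $\theta$ we have

$$\kappa=\max\left\{\frac{\ln 4k}{D(p\|\theta)},\frac{\ln 4L}{D(q\|\theta)}\right\}=(1+o(1))\frac{\ln L}{D(q\|\theta)}.$$

The factor $L^{O(1)}$ is $L^{o(H)}$. Let $\theta$ increase to $p$, and use $D(q\|p)=D(p\|q)$. The cost is $L^{(1+o(1))H}$.

*Comparators.* Apply the weighted-vote learner to ordered pairs, with $\theta=1/2$. At each state, run a knockout among the distinct proposals, in which $s$ beats $s'$ if the gate accepts $(s,s')$ and loses otherwise. By antisymmetry, the gate rejects the pair (loser, winner) of every match. Move to the final winner, and check the terminal state when it is reached. On failure, choose a uniform match of the round and return its pair (loser, winner) with sign $+$.

Suppose that $G$ holds and the round fails. The path ends at an invalid state. The first invalid state on the path won a knockout that contained a valid state, so in some match an invalid state beat a valid one. That match gives a counterexample. There are at most $kL$ matches, so (1) holds with $A=B=2kL$.

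By Lemmas 2 and 3, repeated attempts solve the task with

$$L^{O(1)}\,(2kL)^{\ln N/D(p\|1/2)}=L^{O(H)}$$

calls. $\square$
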